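# A Short Proof of the Stability of Asynchronous Newton-Raphson Consensus, with a Corrected Statement

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zanella et al. (2012) state that Newton-Raphson Consensus, run with symmetric gossip and a small step $\varepsilon$, converges exponentially: from any prescribed ball if the agents are activated uniformly, and from a small ball if they are activated persistently. As printed, both statements are false, because the recursion can discard tracking increments and the error bound omits a start-up term of order $\varepsilon$. We correct these two points and prove both theorems by one elementary argument, for scalar $C^3$ costs with positive second derivatives whose average has a minimizer. The key is a nonlinear mean of the local estimates that, in the ideal dynamics, follows the centralized Newton-Raphson flow exactly. The argument also allows nonconvex local costs, if the average cost keeps a positive second derivative, the denominators are kept away from zero and, for the result on arbitrary balls, the average curvature is positive at every configuration of the estimates.

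*Keywords:* distributed optimization, Newton-Raphson consensus, gossip, quasi-arithmetic means

## 1. INTRODUCTION

A distributed method is much easier to deploy when its agents need no common clock. The Newton-Raphson Consensus (NRC) of Zanella et al. (2011) lets a network approximate a Newton step by tracking two averages. Zanella et al. (2012) proposed a gossip version of it, the Asynchronous NRC (ANRC). Their main result (Thm. 6 there) is exponential convergence from arbitrarily large balls, and it comes with a local result under weaker activation hypotheses (Thm. 7 there).

The related convergence proofs fall into three groups: analyses of the synchronous NRC, analyses of its asynchronous versions, and general theorems on time-scale separation.

For the synchronous NRC, Varagnolo et al. (2016) treat vector variables under global curvature and Lipschitz bounds. They pass through a chain of auxiliary systems, with a Lyapunov function built on the arithmetic mean of the estimates.

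For the asynchronous case, Zanella et al. (2012) point to singular perturbation theory and defer the proofs to a technical report, which we have not been able to consult. Carli et al. (2015) and Bof et al. (2017) handle the harder setting of directed and lossy communication. They use time-scale separation and obtain local stability for strongly convex costs.

General theorems, such as those in Khalil (2001, Chap. 11) and Carnevale et al. (2023, Thm. II.3), deduce stability from that of a fast and a slow subsystem. The slow subsystem must still be analyzed, and irregular activations call for an additional averaging argument.

Our aim is a proof that needs none of this machinery. We replace the arithmetic mean by a mean adapted to the costs, for which the slow dynamics decouple exactly. One estimate over a fixed number of gossip steps then gives both theorems. No limiting differential equation, converse Lyapunov theorem, averaging theorem or singular perturbation theorem is invoked.

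The printed statements cannot be proved literally, as the counterexamples in Sec. 6 show. We therefore retain the increments that the printed recursion loses, and add a necessary term of order $\varepsilon$ to the initial error. We keep the arbitrary ball, the exponential rate and the general activation hypotheses, and we require neither strong convexity nor global Lipschitz bounds.

Several ingredients are classical. The mean is a generalized quasi-arithmetic mean (Matkowski, 2010). The exponential decay of residuals along Newton flows appears in Branin (1972), and the sum of the local gradients is the central quantity in Lu and Tang (2012). Our gossip lemma is the usual paracontraction argument (Elsner et al., 1990). Testing a Lyapunov function only at the ends of time windows, and adding a weighted fast error to it, are also standard (Aeyels and Peuteman, 1998; Khalil, 2001). To our knowledge, the use of this mean for NRC and the resulting proof are new.

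Sec. 2 poses the problem and Sec. 3 fixes the notation. Sec. 4 studies NRC with exact averages, and Sec. 5 states the algorithm and the theorems. Sec. 6 gives the counterexamples and Sec. 7 concludes. The Appendix contains all the proofs.

## 2. PROBLEM FORMULATION

The agents $1,\dots,N$, with $N\ge2$, are the vertices of a fixed, connected, undirected graph. Agent $i$ knows a cost $f_i:\mathbb R\to\mathbb R$, and the network has to minimize
$$\bar f(x):=\frac1N\sum_{i=1}^N f_i(x).$$

**Assumption 1.** (convexity). Every $f_i$ is of class $C^3$, $\bar f''>0$ on $\mathbb R$, and $\bar f$ attains its minimum at a point $x^*$.

**Assumption 2.** (local curvature). $f_i''>0$ on $\mathbb R$ for every $i$.

Zanella et al. (2012) pose the problem for strictly convex local costs, and they use that term to mean a positive second derivative. This is Ass. 2. They also remark that the local costs might be nonconvex. The algorithm may then divide by zero, so we treat that case separately in Thm. 8.

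## 3. NOTATION

Vectors are bold, $\mathbf 1$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm, and vectors are divided entrywise. The average of the entries of $\boldsymbol u$ is $\bar u$. We set
$$g_i(x):=f_i''(x)x-f_i'(x),\qquad h_i(x):=f_i''(x).$$
The vectors $\boldsymbol g(\boldsymbol x)$, $\boldsymbol h(\boldsymbol x)$ and $\boldsymbol f'(\boldsymbol x)$ have entries $g_i(x_i)$, $h_i(x_i)$ and $f_i'(x_i)$. The averages of the first two are $\bar g(\boldsymbol x)$ and $\bar h(\boldsymbol x)$.

## 4. NEWTON-RAPHSON CONSENSUS WITH EXACT AVERAGES

If the agents knew $\bar g$ and $\bar h$, they would all move toward the same point $\theta$, along the direction $\boldsymbol d$:
$$\theta(\boldsymbol x):=\frac{\bar g(\boldsymbol x)}{\bar h(\boldsymbol x)},\qquad \boldsymbol d(\boldsymbol x):=\theta(\boldsymbol x)\mathbf 1-\boldsymbol x .$$
Under this motion the arithmetic mean of the $x_i$'s generally obeys the Newton-Raphson equation only when the agents agree. Consider instead the number $\xi(\boldsymbol x)$ defined by
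$$\bar f'\big(\xi(\boldsymbol x)\big)=G(\boldsymbol x):=\frac1N\sum_{i=1}^N f_i'(x_i). \tag{1}$$

**Lemma 3.** Under Ass. 1 and 2, $\xi$ is well defined and of class $C^2$ on $\mathbb R^N$. Moreover,
$$\min_i x_i\le\xi(\boldsymbol x)\le\max_i x_i,\qquad \nabla\xi(\boldsymbol x)^T\boldsymbol d(\boldsymbol x)=-\frac{\bar f'(\xi(\boldsymbol x))}{\bar f''(\xi(\boldsymbol x))}. \tag{2}$$

Thus $\xi$ follows the centralized Newton-Raphson flow however far apart the agents are. The differences between agents shrink as well, since $d_i-d_j=-(x_i-x_j)$. This suggests the Lyapunov function
$$V(\boldsymbol x):=|\xi(\boldsymbol x)-x^*|+\max_i x_i-\min_i x_i . \tag{3}$$
It is Lipschitz on bounded sets, and the first part of (2) gives
$$\|\boldsymbol x-x^*\mathbf 1\|_\infty\le V(\boldsymbol x)\le3\|\boldsymbol x-x^*\mathbf 1\|_\infty . \tag{4}$$

## 5. ASYNCHRONOUS NEWTON-RAPHSON CONSENSUS

At each time $k=1,2,\dots$ one agent $i$ is active and contacts one neighbor $j$. With $\boldsymbol e_i$ the coordinate vectors and $\alpha\in(0,1)$ fixed, set
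$$S(k):=\boldsymbol e_i\boldsymbol e_i^T,\qquad P(k):=I-\alpha(\boldsymbol e_i-\boldsymbol e_j)(\boldsymbol e_i-\boldsymbol e_j)^T .$$
Each $P(k)$ is doubly stochastic. A *window* is a set of consecutive times.

**Assumption 4.** (uniform activation). Every edge is used in every window of length $B$. In every window of length $T$, the fraction of times at which any given agent is active differs from $1/N$ by at most $\sigma(T)$, where $\sigma(T)\to0$ as $T\to\infty$.

**Assumption 5.** (persistent activation). In every window of length $B$, every edge is used and every agent is active at least once.

The condition $\sigma(T)\to0$ is implicit in Zanella et al. (2012), who explain their hypothesis as equality of the long-run activation frequencies.

**Algorithm 1** (ANRC). Set $\boldsymbol x(0)=\boldsymbol x_0$, $\boldsymbol y(0)=\boldsymbol g(\boldsymbol x_0)$, $\boldsymbol z(0)=\boldsymbol h(\boldsymbol x_0)$. For $k\ge1$,
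$$\begin{aligned}
\boldsymbol x(k)&=\boldsymbol x(k-1)+\varepsilon S(k)\left(\frac{P(k)\boldsymbol y(k-1)}{P(k)\boldsymbol z(k-1)}-\boldsymbol x(k-1)\right),\\
\boldsymbol y(k)&=P(k)\boldsymbol y(k-1)+\boldsymbol g(\boldsymbol x(k))-\boldsymbol g(\boldsymbol x(k-1)),\\
\boldsymbol z(k)&=P(k)\boldsymbol z(k-1)+\boldsymbol h(\boldsymbol x(k))-\boldsymbol h(\boldsymbol x(k-1)).
\end{aligned}$$
Only the active agent performs the division, and only the two communicating agents change their variables.

For comparison, the recursion printed in Zanella et al. (2012, Alg. 2) is
$$\boldsymbol y(k)=P(k)\Big[\boldsymbol y(k-1)+E(k)\big(\boldsymbol g(\boldsymbol x(k-1))-\boldsymbol g(\boldsymbol x(k-2))\big)\Big], \tag{5}$$
and likewise for $\boldsymbol z$. There $E(k)$ selects the two communicating agents, $\boldsymbol x(-1)=\boldsymbol x_0$, and $\boldsymbol x$ is updated with the ratio $\boldsymbol y(k)/\boldsymbol z(k)$.

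The factor $E(k)$ erases an agent's increment unless that agent also communicates at the next instant. Deleting it gives Alg. 1, whose $P(k)\boldsymbol y(k-1)$ is the $\boldsymbol y(k)$ of (5). Equivalently, one may keep $E(k)$ and read $\boldsymbol g(\boldsymbol x(k-2))$ as a register of the last values injected, as in Carli et al. (2015). The estimates are the same, since gossip does not touch the entries of idle agents.

**Theorem 6.** (global stability). Let Ass. 1, 2 and 4 hold. For every $r>0$ there are $\bar\varepsilon,c,\gamma>0$ such that, whenever $0<\varepsilon<\bar\varepsilon$ and $\|\boldsymbol x_0-x^*\mathbf 1\|<r$, Alg. 1 is well defined and, for all $k\ge0$,
$$\|\boldsymbol x(k)-x^*\mathbf 1\|\le c\,e^{-\gamma\varepsilon k}\Big(\|\boldsymbol x_0-x^*\mathbf 1\|+\varepsilon\|\boldsymbol f'(x^*\mathbf 1)\|\Big). \tag{6}$$

**Theorem 7.** (local stability). Let Ass. 1, 2 and 5 hold. Then the conclusion of Thm. 6 holds for some $r>0$.

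As in the original statement, "global" means that $r$ is arbitrary while $\bar\varepsilon$ depends on $r$. The constants depend on the activation sequence only through $B$ and $\sigma$.

**Theorem 8.** (nonconvex local costs). Drop Ass. 2 from Thms. 6 and 7. In Thm. 6, assume instead that $\bar h(\boldsymbol x)>0$ for all $\boldsymbol x\in\mathbb R^N$. Then both conclusions hold in each of the following senses, with constants that also depend on $\mu$:

1. for any $\mu>0$, on every run in which all the denominators used have modulus at least $\mu$;
2. for any sufficiently small $\mu>0$ (depending on $r$), on every run of the variant in which the active agent leaves its estimate unchanged whenever its denominator is less than $\mu$.

Under Ass. 1, the condition $\bar h>0$ says precisely that $\theta$ is defined everywhere. The safeguard in the second case plays the role of the threshold used by Varagnolo et al. (2016).

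**Remark 9.** The printed bound is (6) without the term $\varepsilon\|\boldsymbol f'(x^*\mathbf 1)\|$. It follows from (6), with constant $2c$, whenever $\|\boldsymbol x_0-x^*\mathbf 1\|\ge\varepsilon\|\boldsymbol f'(x^*\mathbf 1)\|$. It holds on the whole ball if the local costs share their minimizer. It also holds on the whole ball if $\boldsymbol y$ and $\boldsymbol z$ start at their averages, because then $\boldsymbol q(0)=\mathbf 0$ in Sec. A.3.

## 6. COUNTEREXAMPLES

Take three agents on a triangle. Let 1 contact 2, then 2 contact 3, then 3 contact 1, and repeat. Ass. 4 and 5 hold with $B=3$ and $\sigma(T)=1/T$.

**Example 10.** (the start-up term is needed). Let $f_i(x)=(x-p_i)^2/2$ with $\boldsymbol p=(1,1,-2)$, so that $x^*=0$. From $\boldsymbol x_0=\mathbf 0$, both Alg. 1 and the printed algorithm give $x_1(1)=\varepsilon$. The printed bound would force $\boldsymbol x(1)=\mathbf 0$. So an extra term is necessary, and its order in $\varepsilon$ cannot be improved.

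**Example 11.** (the increments must be retained). Let $f_i=\cosh$ and $\boldsymbol x_0=a\mathbf 1$ with $a\ne0$. The agent active at time $k-1$ never communicates at time $k$, so (5) erases every increment. The ratios $y_i/z_i$ stay equal to $a-\tanh a$. For every $\varepsilon\in(0,1)$, all the estimates converge to $a-\tanh a\ne0=x^*$.

**Example 12.** (Ass. 1 alone is not enough). Let $f_1=f_2=x^4$ and $f_3=x^2$. Ass. 1 holds, but from $\boldsymbol x_0=\mathbf 0$ the first denominator is zero.

The condition $\bar h>0$ is also necessary for the global result in the second case of Thm. 8. Suppose that $\bar h(\boldsymbol x_0)\le0$ and that $\varepsilon$ is small. Gossip brings every $z_i$ below $\mu$ in a number of steps independent of $\varepsilon$. Meanwhile $\boldsymbol x$ moves by $O(\varepsilon)$, and afterwards it never moves.

## 7. CONCLUSIONS AND FUTURE WORKS

Once corrected, the two stability theorems for the ANRC follow from the identity (2) and a single estimate over a window of fixed length. The two proofs differ only in the Lyapunov function, which is (3) for uniform activations and the maximum norm for persistent ones.

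The bounds on $\xi$ use the order of the real line, so vector variables would require a further argument. We have also not addressed the conjecture of Zanella et al. (2012, Remark 9) on random activations.

## Appendix A. PROOFS

Replacing $f_i(\cdot)$, $\boldsymbol x$ and $\boldsymbol y$ by $f_i(\cdot+x^*)$, $\boldsymbol x-x^*\mathbf 1$ and $\boldsymbol y-x^*\boldsymbol z$ preserves the form of Alg. 1. We therefore assume $x^*=0$. Then $\theta(\mathbf 0)=0$ and $\boldsymbol d(\mathbf 0)=\mathbf 0$.

### A.1 Proof of Lemma 3

Each $f_i'$ is nondecreasing, so $\bar f'(\min_i x_i)\le G(\boldsymbol x)\le\bar f'(\max_i x_i)$. Since $\bar f''>0$, equation (1) has a unique solution. It lies between $\min_i x_i$ and $\max_i x_i$, and $\xi=(\bar f')^{-1}\circ G$ is $C^2$. Finally,
$$\nabla G^T\boldsymbol d=\frac1N\sum_i h_i(x_i)(\theta-x_i)=\frac1N\sum_i\big(g_i(x_i)-h_i(x_i)x_i\big)=-G ,$$
and the chain rule in (1) gives (2). ∎

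### A.2 Gossip and descent over a window

**Lemma 13.** Under Ass. 4 or 5 there is $\rho\in(0,1)$ such that the product $\Pi$ of the matrices $P(k)$ over any window of length $T$ satisfies
$$\|\Pi\boldsymbol u-\bar u\mathbf 1\|\le\rho^{\lfloor T/B\rfloor}\|\boldsymbol u\|\qquad\text{for all }\boldsymbol u .$$

*Proof.* Gossip preserves averages and fixes $\mathbf 1$, so we may assume $\bar u=0$. A step on the edge $\{i,j\}$ lowers $\|\boldsymbol u\|^2$ by $2\alpha(1-\alpha)(u_i-u_j)^2$. If $B$ consecutive steps preserve the norm, each of them fixes $\boldsymbol u$. Then $u_i=u_j$ on every edge, so $\boldsymbol u=\mathbf 0$. Every product of $B$ consecutive matrices thus has norm less than 1 on the zero-average subspace, and there are finitely many such products. ∎

We now choose a function $V$ and a level $R$ in one of two ways.

- **Global case** (Ass. 4): $V$ is given by (3), and $R>0$ is arbitrary.
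- **Local case** (Ass. 5): $V(\boldsymbol x)=\|\boldsymbol x\|_\infty$, and $R>0$ is so small that $|\theta(\boldsymbol x)|\le\frac12\|\boldsymbol x\|_\infty$ whenever $\|\boldsymbol x\|_\infty\le R$.

The second choice is possible because $\theta(\mathbf 0)=0$ and $\partial\theta/\partial x_i=f_i'''(x_i)(x_i-\theta)/(N\bar h)$ vanishes at $\mathbf 0$.

In both cases (4) holds, and $V,\theta,\boldsymbol d,\boldsymbol g,\boldsymbol h$ are Lipschitz on the cube $K:=[-2R,2R]^N$. In particular, $|\theta|$ and $\|\boldsymbol d\|$ are at most a constant times $V$ on $K$.

**Lemma 14.** In both cases, for every sufficiently large $T$ there is $\kappa>0$ with the following property. If $\varepsilon$ is sufficiently small and $A$ is the sum of the matrices $S(k)$ over any window of length $T$, then
$$V\big(\boldsymbol x+\varepsilon A\boldsymbol d(\boldsymbol x)\big)\le(1-\kappa\varepsilon)V(\boldsymbol x)\qquad\text{whenever }V(\boldsymbol x)\le R .$$

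*Proof.* *Local case.* For $T\ge B$ the diagonal entries $a_i$ of $A$ lie in $[1,T]$. If $\varepsilon T\le1$, then
$$|(1-\varepsilon a_i)x_i+\varepsilon a_i\theta|\le(1-\varepsilon a_i/2)\|\boldsymbol x\|_\infty\le(1-\varepsilon/2)\|\boldsymbol x\|_\infty .$$

*Global case.* Let $\lambda:=\min\bar f''/\max\bar f''$, with the extrema taken over $[-R,R]$, and let $\tau:=\varepsilon T/N$. Take $\tau\le\lambda$ so small that $\boldsymbol x+\tau\boldsymbol d$ and $\boldsymbol x+\varepsilon A\boldsymbol d$ lie in $K$. The constants $C_0,C_1$ below do not depend on $T$ or $\varepsilon$.

By the mean value theorem, $\bar f'(\xi)/\bar f''(\xi)=\beta\xi$ for some $\beta\in[\lambda,1/\lambda]$. Taylor's formula and (2) then give
$$|\xi(\boldsymbol x+\tau\boldsymbol d)|\le(1-\lambda\tau)|\xi(\boldsymbol x)|+C_0\tau^2V(\boldsymbol x).$$
The same step multiplies $\max_i x_i-\min_i x_i$ by $1-\tau\le1-\lambda\tau$. By Ass. 4, $\|\varepsilon A-\tau I\|\le N\tau\sigma(T)$. Since $V$ is Lipschitz on $K$,
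$$V(\boldsymbol x+\varepsilon A\boldsymbol d)\le\Big(1-\tau\big[\lambda-C_1\sigma(T)-C_1\tau\big]\Big)V(\boldsymbol x).$$
For large $T$, and then small $\varepsilon$, the bracket is at least $\lambda/2$. ∎

### A.3 Proof of Theorems 6 and 7

In the global case take $R=6r$. In the local case take $r=R/6$. Either way $V(\boldsymbol x_0)\le R/2$, by (4).

**Step 1: setting.** Choose $m,L>0$ such that $|g_i|,|h_i|\le L$ and $h_i\ge2m$ on $[-2R,2R]$ for all $i$. Call a state $(\boldsymbol x,\boldsymbol y,\boldsymbol z)$ of the algorithm *admissible* if
$$V(\boldsymbol x)\le R,\qquad |y_i|,|z_i|\le L+m,\qquad z_i\ge m\qquad\text{for all }i .$$
The initial state is admissible. Fix $T$ large enough for Lemma 14 and for
$$\rho^{\lfloor T/B\rfloor}\sqrt N\,(L+m)\le m/2 . \tag{7}$$
In particular $\rho^{\lfloor T/B\rfloor}\le1/2$. From now on, the constants in $O(\cdot)$ and the threshold for "small $\varepsilon$" may depend on $R$ and $T$, but not on the state or the window. The constants are also independent of $\varepsilon$.

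Gossip preserves averages, so $\bar y=\bar g(\boldsymbol x)$ and $\bar z=\bar h(\boldsymbol x)$ at all times. Hence the tracking error
$$\boldsymbol q:=\boldsymbol y-\theta(\boldsymbol x)\boldsymbol z$$
has zero average.

**Step 2: one window.** Consider $T$ steps, relabeled $t=1,\dots,T$, that start from an admissible state $(\boldsymbol x,\boldsymbol y,\boldsymbol z)$. Put $\Pi_t:=P(t)\cdots P(1)$, $\Pi_0:=I$ and $s:=V(\boldsymbol x)+\|\boldsymbol q\|$. By admissibility, $s=O(1)$. We claim that for small $\varepsilon$ and $0\le t\le T$,
$$\boldsymbol x(t)=\boldsymbol x+O(\varepsilon s),\qquad \boldsymbol y(t)=\Pi_t\boldsymbol y+O(\varepsilon s),\qquad \boldsymbol z(t)=\Pi_t\boldsymbol z+O(\varepsilon s). \tag{8}$$

This is trivial for $t=0$. Suppose it holds at $t-1$. The entries of $\Pi_t\boldsymbol z$ are convex combinations of those of $\boldsymbol z$, so they are at least $m$. The denominators at step $t$ are therefore at least $m/2$, and
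$$\frac{P(t)\boldsymbol y(t-1)}{P(t)\boldsymbol z(t-1)}-\boldsymbol x(t-1)=\frac{\Pi_t\boldsymbol y}{\Pi_t\boldsymbol z}-\boldsymbol x+O(\varepsilon s)=\boldsymbol d(\boldsymbol x)+\frac{\Pi_t\boldsymbol q}{\Pi_t\boldsymbol z}+O(\varepsilon s). \tag{9}$$
The right side is $O(s)$. Thus $\boldsymbol x(t)-\boldsymbol x(t-1)=O(\varepsilon s)$, and $\boldsymbol x(t)\in K$. The increments of $\boldsymbol g$ and $\boldsymbol h$ are then $O(\varepsilon s)$ too, which proves (8) at $t$. The constants increase only $T$ times.

By (7), (8) and Lemma 13, the entries of $\boldsymbol y(T)$ are within $m$ of $\bar g(\boldsymbol x)\in[-L,L]$. Likewise, those of $\boldsymbol z(T)$ are within $m$ of $\bar h(\boldsymbol x)\in[2m,L]$. So the final state is admissible as soon as $V(\boldsymbol x(T))\le R$.

**Step 3: contraction.** Multiply (9) by $\varepsilon S(t)$ and sum over $t$. Also insert (8) in the definition of $\boldsymbol q(T)$. This gives
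$$\boldsymbol x(T)=\boldsymbol x+\varepsilon A\boldsymbol d(\boldsymbol x)+O(\varepsilon\|\boldsymbol q\|+\varepsilon^2s),\qquad \boldsymbol q(T)=\Pi_T\boldsymbol q+O(\varepsilon s).$$
By Lemmas 13 and 14, there is a constant $C>0$ such that
$$\begin{aligned}
V(\boldsymbol x(T))&\le(1-\kappa\varepsilon+C\varepsilon^2)V(\boldsymbol x)+C\varepsilon\|\boldsymbol q\|,\\
\|\boldsymbol q(T)\|&\le(\tfrac12+C\varepsilon)\|\boldsymbol q\|+C\varepsilon V(\boldsymbol x).
\end{aligned}$$
Set $W:=V(\boldsymbol x)+4C\varepsilon\|\boldsymbol q\|$. For small $\varepsilon$,
$$W(T)\le\big(1-\kappa\varepsilon+(C+4C^2)\varepsilon^2\big)V(\boldsymbol x)+\big(\tfrac34+C\varepsilon\big)4C\varepsilon\|\boldsymbol q\|\le\big(1-\tfrac{\kappa\varepsilon}2\big)W .$$
Since $V\le W$, an admissible state with $W\le R$ is carried to another such state.

**Step 4: iteration.** We have
$$\boldsymbol q(0)=\boldsymbol g(\boldsymbol x_0)-\theta(\boldsymbol x_0)\boldsymbol h(\boldsymbol x_0)=-\boldsymbol f'(\mathbf 0)+O(\|\boldsymbol x_0\|).$$
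Therefore $W(0)=O(\|\boldsymbol x_0\|+\varepsilon\|\boldsymbol f'(\mathbf 0)\|)$. Also $W(0)\le R/2+O(\varepsilon)\le R$ for small $\varepsilon$.

By induction over the windows, the algorithm is well defined forever and $W(nT)\le e^{-\kappa\varepsilon n/2}W(0)$. For $nT\le k<(n+1)T$, (4) and (8) give $\|\boldsymbol x(k)\|=O(W(nT))$, because $\varepsilon s=O(W)$. This is (6) with $\gamma=\kappa/(2T)$. ∎

### A.4 Proof of Theorem 8

Ass. 2 was used in three places: to define $\theta$, in Lemma 3, and to choose $m$.

*The function $\theta$.* In the global case it is defined everywhere by hypothesis. In the local case $\bar h(\mathbf 0)=\bar f''(0)>0$, so we shrink $R$ until $\bar h>0$ on $K$.

*Lemma 3.* This is needed only in the global case. There $\bar h>0$ on $\mathbb R^N$, so the numbers $\inf f_i''$ are finite and have a nonnegative sum. Choose $\ell_i\le\inf f_i''$ with $\sum_i\ell_i=0$, and replace $f_i'(x_i)$ by $f_i'(x_i)-\ell_ix_i$ in the definition of $G$. These functions are nondecreasing, and their average at a common point is still $\bar f'$. The identity $\nabla G^T\boldsymbol d=-G$ persists, since $\sum_i\ell_id_i=-\sum_i\ell_ix_i$. Lemmas 3 and 14 follow as before.

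*The choice of $m$.* We now require only $\bar h\ge2m$ on $K$. Steps 2 and 3 are unchanged, but the initial state may violate $z_i\ge m$, so we treat the first window separately.

In that window each step either leaves $\boldsymbol x$ unchanged or uses a denominator of modulus at least $\mu$. Since $\boldsymbol y=\boldsymbol q+\theta\boldsymbol z=O(s)$, the numerator is $\Pi_t\boldsymbol y+O(\varepsilon s)=O(s)$. Hence $\boldsymbol x(t)-\boldsymbol x(t-1)=O(\varepsilon s)$, and the induction for (8) goes through with constants depending on $\mu$.

The last paragraph of Step 2 now shows that the state at time $T$ is admissible for small $\varepsilon$. By (8),
$$W(T)\le V(\boldsymbol x_0)+O(\varepsilon s),$$
which is at most $R$ and is $O(\|\boldsymbol x_0\|+\varepsilon\|\boldsymbol f'(\mathbf 0)\|)$. From time $T$ on, all denominators are at least $m/2$, so the safeguard never acts if $\mu\le m/2$. Step 4 applies from time $T$, and (8) covers the earlier times. ∎
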